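# A short proof of the optimal calibration rates for exponential Lévy models of finite activity

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G51; 62G20; 91G20.

*Key words and phrases.* Option prices, jump diffusion, minimax rates, spectral cut-off, phase unwrapping, Gaussian window.

**Abstract.** Belomestny and Reiß found the minimax rates for recovering the volatility, drift, intensity and jump density of a finite activity exponential Lévy model from noisy option prices. We give a short self-contained proof for their smoothness classes and under their conditions on design and noise. As in their work, the upper bounds concern discrete observations and the lower bounds the white noise model. One family of alternatives replaces their seven lower bound constructions, and one estimate yields all upper bounds. Two corrections to the original statements are made and shown to be needed: the branch of the empirical logarithm is selected on a grid rather than by continuity, and the lower bounds require a class radius larger than one.

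## 1 Introduction

A basic way to allow for jumps in an asset price is the exponential Lévy model

$$S_t=Se^{rt+X_t},\qquad t\ge0, \tag{1.1}$$

with a Lévy process $X$. Before the model can be used, the characteristics of $X$ must be inferred from quoted option prices. Cont and Tankov (2004) approached this nonparametrically by penalised least squares. Belomestny and Reiß (2005, 2006) instead inverted the pricing formula of Carr and Madan (1999) and determined the optimal rates for finite jump intensity. These are logarithmic if a diffusion part is allowed and polynomial otherwise. We refer to their 2005 preprint as BR. Our aim is a simpler proof of its main result, Theorems 4.2–4.5.

The largest saving is in the lower bounds. BR construct seven perturbations, one for each unknown and each regime. In the severely ill-posed case these have an order that grows as the noise decreases, and they are analysed by Gamma integrals and Stirling's formula. We multiply a Gaussian jump density by $1+aU^{-s}H(Ux)$, where $H$ is bounded and band-limited. Positivity, smoothness and exponential moments are then evident. A Gaussian tail estimate shows that the option prices hardly move, and this gives all seven bounds.

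For the upper bounds we retain the linearisation of BR and their two uses of the Plancherel identity. However, we never compute the risk as a function of the cut-off. A single inequality between cut-off and noise level covers both regimes, and the three real parameters are treated together. The required properties of option prices follow from one convolution identity.

Two points in the statements of BR need correction. First, their estimators use the continuous logarithm of an empirical characteristic function. This function can wind around the origin, and under their hypotheses the risks for drift, intensity and jump density can be arbitrarily large (Proposition 4.4). We keep their hypotheses, weights, trimming and cut-offs, but follow the phase along a finite grid. The volatility estimator is unaffected. Second, the lower bounds need a radius $R>1$, since otherwise the class has at most one element.

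Several ideas come from elsewhere. Summing principal phase increments is the unwrapping rule of signal processing, see Itoh (1982). The difficulty of controlling the phase was noted by Gugushvili (2009), who truncates it when estimating from direct observations of $X$. Söhl (2014) bounds the spectral noise uniformly to derive confidence sets for the estimators of BR, and Trabs (2014) extends their method to self-decomposable processes. High-frequency alternatives are classical in deconvolution (Fan 1991). Butucea and Matias (2005) use them to mask a change in the noise scale, and Neumann and Reiß (2009) prove related lower bounds for Lévy processes. Localising a band-limited function by a Gaussian factor is a device from sampling theory, see Qian (2003) and Tanaka, Sugihara, and Murota (2008).

Sections 2 and 3 describe the model and the estimators. The results are stated and discussed in Section 4, and Section 5 concludes. Sections 6 and 7 prove the upper and the lower bounds. The Appendix treats the option function and the counterexample.

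## 2 The model

### 2.1 The price process and the option function

Write $\mathcal Ff(u)=\int e^{iux}f(x)\,dx$. Fix a maturity $T>0$ and let

$$\mathbb E[e^{iuX_T}]=\exp\Big(T\Big(-\frac{\sigma^2u^2}2+i\gamma u+\int(e^{iux}-1)\nu(x)\,dx\Big)\Big),$$

where $\nu\ge0$ and $\lambda:=\int\nu<\infty$. Put $\mu(x):=e^x\nu(x)$ and $\mathcal T:=(\sigma^2,\gamma,\mu)$. We always impose the martingale condition $\mathbb E[e^{X_T}]=1$. Then $\sigma^2$ and $\mu$ determine the other parameters:

$$\lambda=\mathcal F\mu(i),\qquad \gamma=\mathcal F\mu(i)-\mathcal F\mu(0)-\sigma^2/2. \tag{2.1}$$

The function $\varphi(u):=\mathbb E[e^{(1+iu)X_T}]$ equals $e^{T\psi(u)}$, where

$$\psi=P+\mathcal F\mu,\qquad P(u)=c_0+ic_1u-\tfrac12c_2u^2, \tag{2.2}$$

with $c_0=\sigma^2/2+\gamma-\lambda$, $c_1=\sigma^2+\gamma$ and $c_2=\sigma^2$. Inserting (2.1) gives $\psi(0)=\psi(i)=0$ and

$$|\varphi(u)|=\exp\Big(-\frac{T\sigma^2u^2}2-T\int(1-\cos ux)\mu(x)\,dx\Big),\quad u\in\mathbb R, \tag{2.3}$$

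$$C_2:=\mathbb E[e^{2X_T}]=\exp\Big(T\sigma^2+T\int(e^x-2+e^{-x})\mu(x)\,dx\Big). \tag{2.4}$$

For a strike $K$ let $x=\log(K/S)-rT$. The option function consists of the normalised call and put prices

$$\mathcal O(x):=\begin{cases}\mathbb E[(e^{X_T}-e^x)^+],&x\ge0,\\ \mathbb E[(e^x-e^{X_T})^+],&x<0.\end{cases}$$

We need three facts about it, which are derived in the Appendix.

**Proposition 2.1.** *Suppose $C_2<\infty$. Then:*

(a) $0\le\mathcal O(x)\le C_2e^{-|x|}$ *for all $x\in\mathbb R$.*

(b) *$\mathcal O$ is absolutely continuous, and $\mathcal O'$ has total variation at most $4$.*

(c) $\varphi(u)=1+iu(1+iu)\mathcal F\mathcal O(u)$ *for all $u\in\mathbb R$.*

### 2.2 The observations

At design points $x_1<\dots<x_N$ we observe

$$O_j=\mathcal O(x_j)+\delta_j\varepsilon_j,\qquad j=1,\dots,N. \tag{2.5}$$

Here $\delta_j>0$, and the $\varepsilon_j$ are independent and centred, with unit variance and uniformly bounded fourth moments. Set

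$$\Delta:=\max_j(x_j-x_{j-1}),\qquad A:=\min(x_N,-x_1),\qquad \varepsilon:=\Delta^{3/2}+\Delta^{1/2}\|\delta\|_{l^\infty}.$$

As in BR, the lower bounds are formulated for the continuous counterpart

$$dZ(x)=\mathcal O(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb R, \tag{2.6}$$

where $W$ is a two-sided Brownian motion. In both models $\varepsilon\to0$.

## 3 The estimation procedure

The procedure depends on a cut-off $U\ge1$, a trimming function $\kappa$ with values in $(0,1)$ and an integer $n$. These are specified in Section 4. It is the procedure of BR except for the branch in step (b).

(a) Add knots $x_0\in[x_1-\Delta,x_1)$ and $x_{N+1}\in(x_N,x_N+\Delta]$. Let $b_j$ be the piecewise linear hat function on $[x_{j-1},x_{j+1}]$ with $b_j(x_j)=1$. Put

$$\tilde{\mathcal O}:=\beta_0+\sum_{j=1}^NO_jb_j,\qquad \tilde\varphi(u):=1+iu(1+iu)\mathcal F\tilde{\mathcal O}(u).$$

Any deterministic real $\beta_0$ with $\|\beta_0\|_{L^\infty}\le\Delta$ and $\|\beta_0\|_{L^1}\le\Delta^2$ is allowed. This includes $\beta_0=0$ and the spline by which BR reproduce the kink of $\mathcal O$ at zero.

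(b) Let $\operatorname{Log}$ and $\operatorname{Arg}$ denote principal values, with $\operatorname{Arg}0:=0$. Trim $\tilde\varphi$ to $\varphi^*:=\max(|\tilde\varphi|,\kappa)e^{i\operatorname{Arg}\tilde\varphi}$ and define

$$\tilde\psi(u):=\frac1T\sum_{k=1}^n\operatorname{Log}\frac{\varphi^*(ku/n)}{\varphi^*((k-1)u/n)},\qquad |u|\le U. \tag{3.1}$$

Since $\varphi^*(0)=1$, the function $T\tilde\psi$ is a logarithm of $\varphi^*$. BR take the continuous logarithm vanishing at zero.

(c) For the smoothness index $s$, fix real weights $w_0,w_1,w_2$ supported in $[-1,1]$ with $\mathcal F(w_j(u)/u^s)\in L^1(\mathbb R)$ and

$$\int w_0=1,\quad\int u^2w_0=0,\qquad\int uw_1=1,\qquad\int w_2=0,\quad\int u^2w_2=-2.$$

Such weights are bounded, by Fourier inversion. With $w_j^U(u):=U^{-j-1}w_j(u/U)$ set

$$\hat c_j:=\operatorname{Re}\int\tilde\psi\,w_j^U\quad(j=0,2),\qquad \hat c_1:=\operatorname{Im}\int\tilde\psi\,w_1^U,$$

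$$\hat\sigma^2:=\hat c_2,\qquad\hat\gamma:=\hat c_1-\hat c_2,\qquad\hat\lambda:=\hat c_1-\tfrac12\hat c_2-\hat c_0. \tag{3.2}$$

(d) Let $\hat P$ be the polynomial in (2.2) with $\hat c_j$ in place of $c_j$, and put

$$\hat\mu:=\mathcal F^{-1}\big[(\tilde\psi-\hat P)\mathbf 1_{[-U,U]}\big].$$

## 4 Risk bounds

### 4.1 Mathematical results

The smoothness classes are those of BR.

**Definition 4.1.** For an integer $s\ge1$, $R\ge1$ and $\sigma_{\max}\ge0$, the class $\mathcal G=\mathcal G_s(R,\sigma_{\max})$ consists of the triplets satisfying the martingale condition for which $\mu$ has $s$ weak derivatives and

$$\sigma\le\sigma_{\max},\qquad C_2,\ |\gamma|,\ \lambda\le R,\qquad\max_{0\le k\le s}\|\mu^{(k)}\|_{L^2}\le R,\qquad\|\mu^{(s)}\|_{L^\infty}\le R.$$

By (2.4), no triplet meets these conditions if $R<1$, and only $X=0$ does if $R=1$.

The symbol $\lesssim$ denotes an inequality up to a constant. The constant may depend on $s,R,\sigma_{\max},T$, the weights, the fourth moment bound and the constants in the hypotheses. We choose

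$$\kappa(u):=\tfrac12\exp\big(-T\sigma_{\max}^2u^2/2-4TR\big),\qquad n:=\lceil(3TR+\log R)U\rceil.$$

On $\mathcal G$ we have $\int\mu\le2R$ by (2.1), and $T(\sigma^2+\int x^2\mu)\le\log R$ by (2.4). Moreover $|\operatorname{Im}\psi'|\le\sigma^2+|\gamma|+\int(1+x^2)\mu$. Together with (2.3) this gives

$$|\varphi(u)|\ge2\kappa(u),\qquad T|\operatorname{Im}\psi'(u)|\le n/U,\qquad u\in\mathbb R. \tag{4.1}$$

For $q\in\{\sigma^2,\gamma,\lambda,\mu\}$ let $\|\hat q-q\|$ be the absolute error, or the $L^2(\mathbb R)$-error if $q=\mu$. The rates are governed by the following exponents:

| $q$ | $\sigma^2$ | $\gamma$ | $\lambda$ | $\mu$ |
|---|---|---|---|---|
| $\alpha_q$ | $s+3$ | $s+2$ | $s+1$ | $s$ |

**Theorem 4.2.** *In model (2.5) assume $e^{-A}\lesssim\Delta^2$ and $\Delta\|\delta\|_{l^2}^2\lesssim\|\delta\|_{l^\infty}^2$. Whenever $U\ge1$ satisfies*

$$\varepsilon\,U^{s+5/2}e^{T\sigma_{\max}^2U^2/2}\le1, \tag{4.2}$$

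*the four estimators of Section 3 obey*

$$\sup_{\mathcal T\in\mathcal G}\mathbb E_{\mathcal T}[\|\hat q-q\|^2]^{1/2}\lesssim U^{-\alpha_q}. \tag{4.3}$$

*In particular, for all sufficiently small $\varepsilon$:*

(a) *For any fixed $\bar\sigma>\sigma_{\max}$, the cut-off $U=\bar\sigma^{-1}(2\log(\varepsilon^{-1})/T)^{1/2}$ gives the bound $\bar\sigma^{\alpha_q}(\log\varepsilon^{-1})^{-\alpha_q/2}$.*

(b) *If $\sigma_{\max}=0$, the cut-off $U=\varepsilon^{-2/(2s+5)}$ gives the bound $\varepsilon^{2\alpha_q/(2s+5)}$.*

**Theorem 4.3.** *Let $R>1$. In model (2.6), as $\varepsilon\to0$,*

$$\inf_{\hat q}\sup_{\mathcal T\in\mathcal G}\mathbb E_{\mathcal T}[\|\hat q-q\|^2]^{1/2}\gtrsim\begin{cases}(\log\varepsilon^{-1})^{-\alpha_q/2},&\sigma_{\max}>0,\ q\in\{\sigma^2,\gamma,\lambda,\mu\},\\[2pt] \varepsilon^{2\alpha_q/(2s+5)},&\sigma_{\max}=0,\ q\in\{\gamma,\lambda,\mu\},\end{cases}$$

*where the infimum extends over all estimators based on $Z$.*

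### 4.2 Discussion

Theorem 4.2 corresponds to Theorems 4.2–4.4 of BR, and Theorem 4.3 to their Theorem 4.5. The exponents have a common source. A peak of height $U^{-s}$ and width $U^{-1}$ can be added to $\mu$ without leaving the class. At frequencies below $U$ its Fourier transform can imitate $U^{-s-1}p(u/U)$ for a quadratic polynomial $p$. Thus $c_j$ is uncertain to the order $U^{-s-1-j}$, and the volatility only decides which frequencies $U$ are visible. Both proofs follow this description.

All logarithms of $\varphi^*$ have the same real part, so $\hat\sigma^2$ is exactly the estimator of BR. The other three estimators agree with theirs whenever $|\tilde\varphi-\varphi|\le\kappa$ on $[-U,U]$. Indeed, the proof of Lemma 6.2 then gives $T\tilde\psi=T\psi+\operatorname{Log}(\tilde\varphi/\varphi)$, which is continuous.

Outside this event the continuous logarithm may pick up multiples of $2\pi i$, which the remainder bound in Lemma 7.2 of BR does not account for. The next result shows that this affects the risk itself. It is proved in the Appendix and is not used for the two theorems.

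**Proposition 4.4.** *Replace (3.1) by the continuous logarithm, and take $U$ as in Theorem 4.2(a) or (b). For every sufficiently small $\Delta$ and every $M>0$ there is a model (2.5) with Gaussian errors and*

$$\varepsilon=2\Delta^{3/2},\qquad e^{-A}\le\Delta^2,\qquad\Delta\|\delta\|_{l^2}^2\le\|\delta\|_{l^\infty}^2,$$

*in which the risks of $\hat\gamma$, $\hat\lambda$ and $\hat\mu$ at $\mathcal T=(0,0,0)\in\mathcal G$ all exceed $M$.*

The example uses a very wide design, which the hypotheses permit. We make no claim about the continuous logarithm under additional restrictions on $A$.

## 5 Conclusion

The optimal rates in the finite activity model are powers of one frequency $U$. Up to this frequency the characteristic exponent can be estimated with pointwise error $U^{-s-1/2}$, provided the phase is followed in steps of bounded length. Changes at higher frequencies cannot be detected, and a Gaussian window turns them into admissible Lévy triplets. Neither argument needs a separate construction for the different unknowns or for the two degrees of ill-posedness.

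## 6 Proof of the upper bounds

For a random variable $Y$ write $\|Y\|_p:=\mathbb E[|Y|^p]^{1/p}$. All bounds are uniform over $\mathcal G$. Note that (4.2) forces $\Delta\le1$.

### 6.1 The error in the spectral domain

**Lemma 6.1.** *Under the hypotheses of Theorem 4.2, $\xi:=\mathcal F(\tilde{\mathcal O}-\mathcal O)$ satisfies*

$$\sup_{u\in\mathbb R}\|\xi(u)\|_4\lesssim\varepsilon,\qquad\Big\|\int f\xi\Big\|_2\lesssim\varepsilon\|f\|_{L^2}\quad\text{for } f\in L^1\cap L^2.$$

*Proof.* Write $\tilde{\mathcal O}-\mathcal O=B+\sum_j\delta_j\varepsilon_jb_j$ with deterministic $B$. On a cell $[x_{j-1},x_j]$ the function $\mathcal O$ differs from its chord by at most $\Delta$ times the variation of $\mathcal O'$ on that cell. These variations sum to at most $4$. Outside $[x_1,x_N]$, Proposition 2.1(a) bounds both $\mathcal O$ and $\sum_j\mathcal O(x_j)b_j$ by a multiple of $e^{-A}\lesssim\Delta^2$, in $L^1$ and in $L^\infty$. Adding $\beta_0$, we obtain

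$$\|B\|_{L^1}\lesssim\Delta^2,\qquad\|B\|_{L^\infty}\lesssim\Delta,\qquad\text{hence}\quad\|B\|_{L^2}\lesssim\Delta^{3/2}.$$

Expanding the fourth power shows $\|\sum_ja_j\varepsilon_j\|_4\lesssim\|a\|_{l^2}$ for complex $a_j$. Since $|\mathcal Fb_j|\le\int b_j\le\Delta$, it follows that

$$\|\xi(u)\|_4\lesssim\Delta^2+\Delta\|\delta\|_{l^2}\lesssim\varepsilon.$$

For the second claim use $\int f\xi=\int(\tilde{\mathcal O}-\mathcal O)\mathcal Ff$. The Cauchy–Schwarz inequality and $\sum_jb_j\le1$ yield

$$\Big\|\int f\xi\Big\|_2^2\le\|B\|_{L^2}^2\|\mathcal Ff\|_{L^2}^2+\sum_j\delta_j^2\,\Delta\int b_j|\mathcal Ff|^2\lesssim\varepsilon^2\|\mathcal Ff\|_{L^2}^2,$$

and the Plancherel identity finishes the proof. ∎

### 6.2 Linearisation of the logarithm

Put $z:=(\tilde\varphi-\varphi)/\varphi$ and $\zeta:=|\tilde\varphi-\varphi|/\kappa$. By (4.1), $|z|\le\zeta/2$.

**Lemma 6.2.** *For $|u|\le U$ the remainder $\mathcal R:=T(\tilde\psi-\psi)-z$ satisfies*

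$$|\mathcal R(u)|\le18\sum_{k=1}^n\zeta(ku/n)^2.$$

*Proof.* Let $\ell:=\operatorname{Log}(\varphi^*/\varphi)$. Where $\zeta\le1$ we have $\varphi^*=\tilde\varphi$ and $|z|\le1/2$. There $\ell=\operatorname{Log}(1+z)$, so $|\ell-z|\le|z|^2$ and $|\operatorname{Im}\ell|\le1$. Where $\zeta>1$ we use that $t\mapsto\log\max(t,\kappa)$ has Lipschitz constant $1/\kappa$. This gives $|\operatorname{Re}\ell|\le\zeta$ and $|\ell-z|\le\zeta+\pi+\zeta/2$. In both cases

$$|\ell-z|\le5\zeta^2.$$

With $u_k:=ku/n$, the $k$-th logarithm in (3.1) equals

$$T\big(\psi(u_k)-\psi(u_{k-1})\big)+\ell(u_k)-\ell(u_{k-1})+2\pi im_k$$

for some integer $m_k$. Taking imaginary parts and using (4.1), we find

$$2\pi|m_k|\le\pi+1+|\operatorname{Im}\ell(u_k)|+|\operatorname{Im}\ell(u_{k-1})|.$$

The right-hand side is always below $4\pi$. It is below $2\pi$ if $\zeta(u_k)\le1$ and $\zeta(u_{k-1})\le1$. Hence $|m_k|\le\zeta(u_k)^2+\zeta(u_{k-1})^2$. As $\psi$, $\ell$ and $\zeta$ vanish at zero, summation gives $\mathcal R(u)=\ell(u)-z(u)+2\pi i\sum_km_k$. The claim follows from $5+4\pi<18$. ∎

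### 6.3 Proof of Theorem 4.2

We have $\tilde\varphi(u)-\varphi(u)=iu(1+iu)\xi(u)$, and (4.2) implies

$$\varepsilon\,|u(1+iu)|/\kappa(u)\lesssim U^{-s-1/2},\qquad|u|\le U. \tag{6.1}$$

Since $n\lesssim U$ and $s\ge1$, Lemmas 6.1 and 6.2 give, for $|u|\le U$,

$$\|\zeta(u)\|_4\lesssim U^{-s-1/2},\qquad\|\mathcal R(u)\|_2\lesssim nU^{-2s-1}\lesssim U^{-s-1}. \tag{6.2}$$

By (2.2) and the moment conditions on the weights, $\hat c_j-c_j$ is the real or imaginary part of

$$\int\mathcal F\mu\,w_j^U+\frac1T\int z\,w_j^U+\frac1T\int\mathcal R\,w_j^U.$$

For the first term, $\mathcal F\mu^{(s)}(u)=(-iu)^s\mathcal F\mu(u)$ and the Plancherel identity yield

$$\Big|\int\mathcal F\mu\,w_j^U\Big|=\Big|\int\mu^{(s)}\,\mathcal F\big(w_j^U(u)/u^s\big)\Big|\le R\,U^{-s-1-j}\big\|\mathcal F\big(w_j(u)/u^s\big)\big\|_{L^1}.$$

For the second, apply Lemma 6.1 to $f(u)=iu(1+iu)w_j^U(u)/\varphi(u)$ and use (4.1) and (6.1). For the third, use (6.2) and Minkowski's inequality. This gives

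$$\Big\|\int z\,w_j^U\Big\|_2+\Big\|\int\mathcal R\,w_j^U\Big\|_2\lesssim U^{-s-1/2}\|w_j^U\|_{L^2}+U^{-s-1}\|w_j^U\|_{L^1}\lesssim U^{-s-1-j}.$$

Thus $\|\hat c_j-c_j\|_2\lesssim U^{-s-1-j}$ for $j=0,1,2$. By (3.2), this proves (4.3) for $\sigma^2$, $\gamma$ and $\lambda$.

It also shows $\|\hat P(u)-P(u)\|_2\lesssim U^{-s-1}$ for $|u|\le U$, while (6.2) gives $\|\tilde\psi(u)-\psi(u)\|_2\lesssim U^{-s-1/2}$. Consequently

$$\begin{aligned}2\pi\,\mathbb E\|\hat\mu-\mu\|_{L^2}^2&=\int_{-U}^U\big\|(\tilde\psi-\psi-\hat P+P)(u)\big\|_2^2\,du+\int_{|u|>U}|\mathcal F\mu|^2\\&\lesssim U^{-2s}+U^{-2s}\|\mu^{(s)}\|_{L^2}^2,\end{aligned}$$

which is (4.3) for $\mu$.

Finally, in case (a) the left-hand side of (4.2) equals $\varepsilon^{1-\sigma_{\max}^2/\bar\sigma^2}U^{s+5/2}$, which tends to zero. In case (b) it equals one. ∎

## 7 Proof of the lower bounds

### 7.1 One family of alternatives

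Let $\tau:=1$ if $\sigma_{\max}>0$ and $\tau:=0$ otherwise. Fix a real, even, smooth, compactly supported function $\chi$ that equals one on $[-1,1]$. Define real Schwartz functions by

$$\mathcal Fh_0(v)=(1+iv+\tau v^2)\chi(v),\qquad\mathcal Fh(v)=\chi(v/2)-\chi(v),\qquad h_k:=h(\cdot-k)\quad(k\ge1).$$

The function $h_0$ will move the real parameters simultaneously. The other $h_k$ serve for the jump density.

Let $U\ge4$, $J:=\lfloor U\rfloor$, $a\in(0,1)$ and $\eta:=a^2U^{-s-1}$. For $\theta=(\theta_0,\dots,\theta_J)\in\{0,1\}^{J+1}$ put

$$\mu_\theta(x):=ae^{-x^2/2}\Big(1+aU^{-s}\sum_{k=0}^J\theta_kh_k(Ux)\Big),\qquad\sigma_\theta^2:=\tau\big(a+2\theta_0\eta U^{-2}\big). \tag{7.1}$$

Define $\gamma_\theta$ and $\lambda_\theta$ by (2.1), so that the martingale condition holds.

For every $l$ the series $\sum_{k\ge0}|h_k^{(l)}|$ is bounded on $\mathbb R$. Hence $U^{-s}\sum_k\theta_kh_k(Ux)$ and its first $s$ derivatives are bounded uniformly in $U$ and $\theta$. For small $a$ we therefore have

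$$\mu_\theta\ge0,\qquad|\mu_\theta^{(l)}(x)|\le Ca(1+|x|)^se^{-x^2/2}\quad(0\le l\le s),$$

with $C$ independent of $a$, $U$ and $\theta$. By (2.1) and (2.4), the quantities $\sigma_\theta^2$, $|\gamma_\theta|$, $\lambda_\theta$, $\log C_2$ and all norms in Definition 4.1 are $O(a)$. Since $R>1$, we can fix $a$ so that all these triplets lie in $\mathcal G$, for every $U\ge4$. From now on constants may depend on $a$.

### 7.2 The distance between neighbours

Call $(\theta,\theta')$ a *$k$-edge* if $\theta_k=0$, $\theta_k'=1$ and all other coordinates agree.

**Lemma 7.1.** *There is $c>0$ such that, uniformly over all edges and all $U\ge4$,*

$$\|\mathcal O_{\theta'}-\mathcal O_\theta\|_{L^2}^2\lesssim\begin{cases}U^{-2s-5},&\tau=0,\\ e^{-cU^2},&\tau=1.\end{cases} \tag{7.2}$$

*Along a $0$-edge we have, as $U\to\infty$,*

$$\lambda_{\theta'}-\lambda_\theta=\eta(1+o(1)),\qquad\gamma_{\theta'}-\gamma_\theta=-\frac\eta U(1+o(1)),\qquad\sigma_{\theta'}^2-\sigma_\theta^2=\frac{2\tau\eta}{U^2}. \tag{7.3}$$

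*Proof.* Consider a $k$-edge and write

$$\mathcal Fh_k(v)=\mathbf 1_{\{k=0\}}(1+iv+\tau v^2)+r_k(v).$$

Then $r_k$ vanishes on $[-1,1]$, and $|r_k(v)|\lesssim|v|^{1+\tau}$ uniformly in $k$. In the spectral domain, multiplication by $e^{-x^2/2}$ becomes convolution with the standard normal density $g$. Hence

$$\mathcal F(\mu_{\theta'}-\mu_\theta)(w)=\eta\,\mathbf 1_{\{k=0\}}\Big(1+\frac{iw}U+\tau\frac{w^2+1}{U^2}\Big)+\eta\rho(w), \tag{7.4}$$

where

$$\rho(w):=\int_{|y|\ge U}g(w-y)\,r_k(y/U)\,dy.$$

Both sides of (7.4) are entire, so it holds for all $w\in\mathbb C$.

For $|w|\le U/4$ and $|y|\ge U$ we have $\operatorname{Re}\big((w-y)^2\big)\ge y^2/2$, so $|g(w-y)|\le e^{-y^2/4}$. Integrating, and then applying the Schwarz lemma to $\rho-\rho(0)$, we obtain

$$|\rho(w)|\lesssim e^{-U^2/8},\qquad|\rho(w)-\rho(0)|\lesssim e^{-U^2/8}\,\frac{|w|}U,\qquad|w|\le U/4. \tag{7.5}$$

Evaluating (7.4) at $0$ and $i$ and inserting the result in (2.1) now proves (7.3).

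Let $D:=\psi_{\theta'}-\psi_\theta$. The change of $\sigma^2$ in (7.1) cancels the quadratic term in (7.4), so $D-\eta\rho$ is affine. Since $D(0)=D(i)=0$, it follows that

$$D(u)=\eta\big(\rho(u)-\rho(0)+iu(\rho(i)-\rho(0))\big).$$

For real $|u|>U/4$ the bound on $r_k$ gives $|\rho(u)|\lesssim|u/U|^{1+\tau}$. Together with (7.5), this shows for real $u$ that

$$|D(u)|\lesssim\eta\begin{cases}|u|\,e^{-U^2/8},&|u|\le U/4,\\ |u/U|^{1+\tau},&|u|>U/4.\end{cases}$$

By (2.3) and the inequality $|e^w-e^{w'}|\le|w-w'|\max(|e^w|,|e^{w'}|)$,

$$|\varphi_{\theta'}(u)-\varphi_\theta(u)|\le T|D(u)|\,e^{-\tau aTu^2/2}.$$

Proposition 2.1(c) and the Plancherel identity therefore yield

$$\begin{aligned}\|\mathcal O_{\theta'}-\mathcal O_\theta\|_{L^2}^2&=\frac1{2\pi}\int\frac{|\varphi_{\theta'}(u)-\varphi_\theta(u)|^2}{u^2(1+u^2)}\,du\\&\lesssim\eta^2\Big(e^{-U^2/4}+U^{-2-2\tau}\int_{U/4}^\infty u^{2\tau-2}e^{-\tau aTu^2}\,du\Big).\end{aligned}$$

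The bracket is $O(U^{-3})$ for $\tau=0$ and $O(e^{-cU^2})$ for $\tau=1$. This proves (7.2). ∎

### 7.3 Proof of Theorem 4.3

Take $U=L\varepsilon^{-2/(2s+5)}$ if $\tau=0$, and $U=L(\log\varepsilon^{-1})^{1/2}$ if $\tau=1$. For a large constant $L$ and all small $\varepsilon$, (7.2) gives $\|\mathcal O_{\theta'}-\mathcal O_\theta\|_{L^2}\le\varepsilon$ on every edge. It remains to bound the risks from below by a multiple of $U^{-\alpha_q}$.

In model (2.6) the Kullback–Leibler divergence along an edge is $\|\mathcal O_{\theta'}-\mathcal O_\theta\|_{L^2}^2/(2\varepsilon^2)\le1/2$. Pinsker's inequality $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ (Tsybakov 2009, Chapter 2) shows that the two laws of $Z$ satisfy $\int\min(d\mathbb P_\theta,d\mathbb P_{\theta'})\ge1/2$. For any seminorm, $\|\hat q-q_\theta\|^2+\|\hat q-q_{\theta'}\|^2\ge\frac12\|q_{\theta'}-q_\theta\|^2$. Thus every estimator satisfies

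$$\mathbb E_\theta\|\hat q-q_\theta\|^2+\mathbb E_{\theta'}\|\hat q-q_{\theta'}\|^2\ge\tfrac14\|q_{\theta'}-q_\theta\|^2. \tag{7.6}$$

Applied to a single $0$-edge, (7.6) and (7.3) prove the assertions for $\lambda$, $\gamma$ and $\sigma^2$.

For $\mu$ we average over the cube, as in Assouad's lemma. The intervals $I_k:=[k/U,(k+1)/U)$, $1\le k\le J$, are disjoint subsets of $[0,2]$. Since $h$ is analytic and not identically zero, every $k$-edge satisfies

$$\|\mu_{\theta'}-\mu_\theta\|_{L^2(I_k)}^2\ge a^4e^{-4}U^{-2s-1}\|h\|_{L^2[0,1]}^2\gtrsim U^{-2s-1}.$$

For each $k$ the $k$-edges split the cube into pairs. Applying (7.6) with the $L^2(I_k)$-norm to each pair gives

$$\max_\theta\mathbb E_\theta\|\hat\mu-\mu_\theta\|_{L^2}^2\ge\sum_{k=1}^J2^{-J-1}\sum_\theta\mathbb E_\theta\|\hat\mu-\mu_\theta\|_{L^2(I_k)}^2\gtrsim JU^{-2s-1}\gtrsim U^{-2s}.$$

This completes the proof. ∎

## 8 Appendix

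### 8.1 Proof of Proposition 2.1

Part (a) follows from $(e^x-e^{X_T})^+\le e^x$, $(e^{X_T}-e^x)^+\le e^{2X_T-x}$ and $C_2\ge1$.

For (b) and (c) we express both options through the payoff $\min(e^{X_T},e^x)$, as in Lewis (2001). Let $m(x):=\min(1,e^x)$, and let $Q(dy):=e^y\,\mathbb P(X_T\in dy)$. Then $Q$ is a probability measure with Fourier transform $\varphi$, and

$$\mathcal O(x)=m(x)-\mathbb E[\min(e^{X_T},e^x)]=m(x)-(m*Q)(x).$$

Hence $\mathcal O'=m'-m'*Q$. The function $m'(x)=e^x\mathbf 1_{\{x<0\}}$ has total variation $2$, which proves (b). Its Fourier transform is $(1+iu)^{-1}$, so $-iu\mathcal F\mathcal O(u)=(1-\varphi(u))/(1+iu)$. This is (c). ∎

### 8.2 Proof of Proposition 4.4

For $\mathcal T=(0,0,0)$ we have $\mathcal O=0$. Take $A\in\Delta\mathbb N$, the design $\Delta\mathbb Z\cap[-A,A]$ and the outer knots $\pm(A+\Delta)$. Zero is a knot, so the spline $\beta_0$ of BR vanishes, and we use $\beta_0=0$. Let $\delta_N=\Delta$ and, for the moment, $\delta_j=0$ for $j<N$. Then $\varepsilon=2\Delta^{3/2}$, and $U$ does not depend on $A$. For small $\Delta$, the cut-off $U$ is large and $U\Delta\le1$. We have

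$$\tilde\varphi(u)=1+G(u)e^{iuA},\qquad G(u):=\varepsilon_N\Delta^2\,iu(1+iu)\Big(\frac{\sin(u\Delta/2)}{u\Delta/2}\Big)^2,$$

where $\varepsilon_N$ may be taken to be the same standard normal variable for all $A$. A zero of $\tilde\varphi$ requires $iu(1+iu)e^{iuA}$ to be real. This happens at finitely many $u\in[-U,U]$, and each of them gives a zero for at most one value of $\varepsilon_N$. Thus the continuous logarithm exists almost surely.

Consider the event $\{|G(1)|>1\}$, which has positive probability and does not depend on $A$. On this event $|G|$ increases strictly on $[0,U]$ and crosses one at some $u_*\in(0,1)$. For $|u|<u_*$ the function $\tilde\varphi$ has positive real part. For $|u|>u_*$ the same holds for $\tilde\varphi(u)/(G(u)e^{iuA})$, and the argument of $G$ varies by less than $\pi/2$ on each side of zero. The continuous logarithm therefore satisfies

$$T\tilde\psi(u)=iAf(u)+O(1),\qquad f(u):=\operatorname{sgn}(u)(|u|-u_*)^+,$$

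uniformly on $[-U,U]$ as $A\to\infty$. Here the real part stays bounded because $\kappa\le|\varphi^*|\le1+|G|$.

Since $|f(u)-u|\le1$, we have $\int fw_1^U=1+O(1/U)\ne0$. Thus $|\hat c_1|\to\infty$ while $\hat c_0$ and $\hat c_2$ stay bounded, so $|\hat\gamma|,|\hat\lambda|\to\infty$. Since $f$ is not linear on $[-U,U]$, also $\|\hat\mu\|_{L^2}\to\infty$. By Fatou's lemma, all three risks exceed $M$ for some $A$ with $e^{-A}\le\Delta^2$.

Fix this $A$ and let $\delta_1=\dots=\delta_{N-1}=t>0$. As $t\downarrow0$ the estimators converge almost surely to those just considered, because the limiting $\tilde\varphi$ has no zero on $[-U,U]$. By Fatou's lemma again, the risks exceed $M$ for small $t$. For such $t$ we also have $\|\delta\|_{l^\infty}=\Delta$ and $\Delta\|\delta\|_{l^2}^2\le\|\delta\|_{l^\infty}^2$. ∎
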